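# Market Mechanisms with Non-Price-Taking Cartels: The Threshold Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract. Divisible goods with capacity constraints are to be allocated among $n$ agents with general concave utilities. There is no auctioneer, so all goods and all money must be handed out at every message profile. Agents may form cartels and make side payments. We prove that a continuous mechanism can be efficient and immune to cartels of at most $k$ agents if and only if $n\ge 2k+1$. For an arbitrary family of cartels, the condition is that no two of them cover the market. When it holds, an explicit price–quantity mechanism implements exactly the Walrasian outcomes. When it fails, no continuous mechanism with compact message sets guarantees any positive fraction of the gains from trade, even in its best equilibrium. The threshold is the same for $C^r$ mechanisms for every finite $r$, whereas no $C^\infty$ mechanism is efficient and immune to all pairs.**

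## I. Introduction

### A. Motivation and Challenges

A market network has to divide scarce goods among agents whose utilities the designer does not know. Without an auctioneer, the agents must produce the prices themselves, and nobody is available to absorb a surplus or cover a deficit. Kakhbod [1] studies this problem for concave utilities. In his mechanism each agent announces a quantity and a price for each good it uses, and each good is assumed to have more than two users.

The usual way to remove market power is to let the *other* agents set the price that an agent pays. This idea goes back to Hurwicz [2] and Walker [3]. Later mechanisms add feasibility out of equilibrium [4], [5] and guarantees for learning dynamics [6], [7]. These results concern deviations by a single agent. If two agents share their gains, each controls part of the other's price, and market power returns. We ask how large a cartel a market without an auctioneer can turn into a price taker.

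Three lines of work bear on this question.

The first is strong Nash implementation. Schmeidler [8] obtains it for Walrasian allocations with a discontinuous mechanism, and Peleg [9] and Tian [10] with continuous ones. These results put no bound on the size of a coalition. We show that a bound is unavoidable once continuity is combined with side payments and exact balance. Positive results with side payments are known in Bayesian models where the designer knows the prior [11]. No prior is available here.

The second, and the closest, is the two-agent problem. Reichelstein [12] rules out smooth balanced implementation of the Walrasian correspondence for two agents, and Kwan and Nakamura [13] treat continuous mechanisms. Our impossibility theorems ask much less of the mechanism. Its payments may be arbitrary, it need not be individually rational, and it needs only one good equilibrium in each economy.

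The third concerns faulty participants. Majority conditions appear in fault-tolerant implementation [14], and our covering condition is the condition $Q^2$ of Hirt and Maurer [15] from secure computation. It arises here for a different reason, and it disappears if the mechanism may be discontinuous (Remark 1).

### B. Contribution of the paper

1. *An exact threshold.* Efficient, continuous, balanced and cartel-proof allocation is possible if and only if no two cartels cover all agents. The familiar requirement of three agents is the case $k=1$ of $n\ge 2k+1$.
2. *A mechanism that attains it.* The mechanism is feasible and budget balanced at every profile, and every Walrasian outcome is immune to every admissible cartel. Whichever partition into admissible cartels forms, every pure equilibrium is efficient. If each good has more than $2k$ users, an agent sends one quantity and one price per good it uses, as in [1].
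3. *A collapse beyond it.* With compact message sets, the fraction of the gains from trade that can be guaranteed drops from one to zero. With unbounded Euclidean message sets, exact efficiency still fails, even for smooth strictly concave utilities.
4. *The role of smoothness.* The threshold can be attained with any finite number of derivatives. With infinitely many, pairs already defeat every mechanism, balanced or not.

To our knowledge this characterization is new. It concerns stationary profiles, and we make no claim about the convergence of learning dynamics.

### C. Organization of the paper

Section II gives the model and Section III the mechanism. Section IV states the properties of the mechanism and the matching impossibility theorems. Section V concludes. The proofs are in the Appendix.

## II. Model and Objectives

### A. General Model

Let $\mathcal A=\{1,\dots,n\}$ be the set of agents and $\mathcal L$ a nonempty finite set of goods. Good $l$ has capacity $c_l>0$ and a set $\mathcal A_l$ of at least two users. Agent $i$ uses the goods $\mathcal L_i=\{l:i\in\mathcal A_l\}$. The network is *connected*: whenever the agents are split into two nonempty groups, some good has users in both. Put

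$$X_i=\prod_{l\in\mathcal L_i}[0,c_l],\qquad X=\Big\{x\in\prod_iX_i:\ \sum_{i\in\mathcal A_l}x_{i,l}=c_l\ \text{ for all } l\Big\}.$$

We fix an endowment $e\in X$ with positive coordinates, for example equal shares. For $q\in\mathbb R^{\mathcal L}$ we write $q\cdot x_i=\sum_{l\in\mathcal L_i}q_lx_{i,l}$.

An agent who receives $x_i$ and pays the tax $t_i$ has payoff $U_i(x_i)-t_i$. The utility $U_i:X_i\to\mathbb R$ is continuous, concave and nondecreasing, with $U_i(0)=0$. An *economy* is a profile of such utilities, and $\mathcal U_\infty$ is the set of all economies. For $0<M<\infty$, the set $\mathcal U_M$ consists of those with marginal utilities at most $M$, meaning that each $U_i(x_i)-M\sum_lx_{i,l}$ is nonincreasing. When $M=\infty$, read $[0,M]$ as $[0,\infty)$.

The centralized problem is

$$W^*=\max_{x\in X}W(x),\qquad W(x)=\sum_iU_i(x_i).$$

Its solutions are called *efficient*, and $W^*-W(e)$ is the *gains from trade*.

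**Definition 1.** An outcome $(z,t)$ with $z\in X$ is *Walrasian* if there is $q\in[0,M]^{\mathcal L}$ such that, for every $i$, the bundle $z_i$ maximizes $U_i(x_i)-q\cdot x_i$ over $X_i$ and $t_i=q\cdot(z_i-e_i)$.

### B. The decentralized problem and the objective

A *mechanism* consists of message sets $\mathcal M_i$ and an outcome function, which assigns bundles $x_i(m)\in X_i$ and taxes $t_i(m)$ to each profile $m\in\prod_i\mathcal M_i$. It does not depend on the utilities.

**Definition 2.** A mechanism is *balanced* if $x(m)\in X$ and $\sum_it_i(m)=0$ for every $m$.

The capacity constraints in [1] are inequalities. This gives the same $W^*$, since utilities are nondecreasing. We require the whole capacity to be handed out because withheld goods, like withheld money, are a surplus that someone outside the market would have to keep from the agents. Remark 1 shows that this requirement matters.

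Let $\mathcal C$ be the family of possible *cartels*. It contains all singletons and is closed under taking subsets. The main example is $\mathcal C_k=\{S:|S|\le k\}$. The designer knows $\mathcal C$, but not which cartels form. Since members can pay each other, a cartel $S$ maximizes

$$u_S(m)=\sum_{i\in S}\big[U_i(x_i(m))-t_i(m)\big].$$

**Definition 3.** For a family $\mathcal F$ of sets of agents, a profile is *$\mathcal F$-stationary* if no $S\in\mathcal F$ can increase $u_S$ by changing its members' messages.

For the family of singletons this is the stationary profile of [1], that is, a pure Nash equilibrium. For a partition of $\mathcal A$, it is a pure equilibrium of the game whose players are the blocks.

We seek a balanced mechanism with the following properties in every economy of $\mathcal U_M$.

- **(P1)** Every Walrasian outcome is the outcome of a $\mathcal C$-stationary profile.
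- **(P2)** For every partition $\mathcal P\subseteq\mathcal C$ of the agents, every $\mathcal P$-stationary profile is efficient and gives each $S\in\mathcal P$ at least $\sum_{i\in S}U_i(e_i)$.
- **(P3)** Every pure Nash equilibrium has a Walrasian outcome.

The decisive condition is

$$S\cup S'\neq\mathcal A\qquad\text{for all }S,S'\in\mathcal C.\tag{Q}$$

For $\mathcal C_k$, it says that $n\ge2k+1$.

## III. A Mechanism for Allocating Divisible Goods among Cartels

### A. The components of the mechanism

Assume (Q). For each good $l$, choose a *committee* $R_l\supseteq\mathcal A_l$ that is not contained in the union of two cartels. The choice $R_l=\mathcal A$ always works. For $\mathcal C_k$, one can take $R_l=\mathcal A_l$ whenever $|\mathcal A_l|>2k$.

The goods are treated separately, and an agent's taxes are added over the goods. We therefore fix a good, write $c=c_l$, $R=R_l$ and $\nu=|R|$, and omit $l$ from the other symbols.

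**Message space.** Each user $i\in\mathcal A_l$ sends a *claim* $y_i\in[-c,2c]$. Each $i\in R$ sends a *price report* $p_i\in[0,M]$.

**Outcome function.** User $i$ receives

$$x_i=(y_i-\lambda)_+,\qquad\text{where $\lambda$ is the unique number with }\sum_{i\in\mathcal A_l}(y_i-\lambda)_+=c.\tag{1}$$

This is the Euclidean projection of the claims onto the simplex. The market price is a generalized median in the sense of Moulin [16]:

$$\mu=\max_{S\in\mathcal C}\ \min_{j\in R\setminus S}p_j.\tag{2}$$

For $\mathcal C_k$ it is the $(k+1)$st smallest report. Claims outside $[0,c]$ are measured by

$$g_i=\big((y_i-c)_+\big)^2,\qquad h_i=\big((-y_i)_+\big)^2.$$

For agents who are not users, set $x_i=e_i=g_i=h_i=0$. Let $\eta=\sum_i(g_i-h_i)$. The *target price* $\hat p$ is the point of $[0,M]$ nearest to $\mu+\eta$. The tax of $i\in R$ is

$$t_i=\mu\,(x_i-e_i)+2c\sum_{j\in R}(\varphi_i-\varphi_j),\qquad \varphi_i=|p_i-\hat p|+2\nu(g_i+h_i).\tag{3}$$

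Agents outside $R$ pay nothing for this good.

### B. Interpretation of the mechanism

The first term of (3) is the value of the agent's net trade. When the committee agrees on a price, no cartel can move $\mu$.

The second term collects fines and shares them equally within the committee. Agents who want more of the good than is available push their claims above $c$. This lifts the target above the market price, and the fine $|p_i-\hat p|$ then breaks the agreement on the old price. Excess supply acts in the opposite direction.

Because fines are shared, a cartel might move the target merely to have the others fined. The charge $2\nu(g_i+h_i)$ costs it more than it would collect. This charge is quadratic, so it is too weak to conceal a real excess demand.

## IV. Properties of the Mechanism and Their Limits

We first establish the properties of the mechanism, then show that (Q) is necessary, and then turn to smoothness. Theorem 6 combines the results.

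**Lemma 1.** *The price (2) has the following properties.*

1. *It equals one of the reports and is nondecreasing in each. Adding a constant to all reports adds that constant to $\mu$.*
2. *If $S\in\mathcal C$ and all members of $R\setminus S$ report $q$, then $\mu=q$.*
3. *Moving a report toward $\mu$, without passing it, leaves $\mu$ unchanged.*

**Lemma 2.** *Every economy in $\mathcal U_M$ has a Walrasian outcome, and every Walrasian allocation is efficient.*

**Theorem 1.** *Assume (Q) and let $0<M\le\infty$. The mechanism (1)–(3) is continuous and balanced, and satisfies (P1)–(P3) on $\mathcal U_M$. If $M<\infty$, its message sets are compact boxes and its outcome function is Lipschitz.*

From now on $M<\infty$. If (Q) fails, the agents can be partitioned into two nonempty cartels $S$ and $S'$. The next two theorems concern this partition. Recall that a space is $\sigma$-compact if it is a countable union of compact sets. All open and all closed subsets of Euclidean spaces are $\sigma$-compact.

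**Theorem 2.** *Consider a continuous balanced mechanism with $\sigma$-compact metric message sets. There is an economy in $\mathcal U_M$, with strictly increasing, strictly concave, $C^\infty$ utilities, in which no $\{S,S'\}$-stationary profile is efficient.*

For compact message sets, such as those of [1], the failure is quantitative and survives randomization.

**Theorem 3.** *Consider a continuous balanced mechanism with compact metric message sets, and let $\rho>0$. There is an economy in $\mathcal U_M$ with linear utilities and $W^*>W(e)$ in which every mixed equilibrium of the game between $S$ and $S'$ satisfies*

$$\mathbb E\,W(x)-W(e)<\rho\,\big(W^*-W(e)\big).$$

This covers all finite mechanisms. It also covers mechanisms that use lotteries, since with linear utilities only the expected outcome matters. The loss is relative: the economies in the proof are close to ties, so their gains from trade are small.

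The tax (3) has kinks. They can be removed to any finite order by using longer messages.

**Theorem 4.** *Assume (Q) and let $r\ge1$ be an integer. There is a balanced mechanism with a $C^r$ outcome function that satisfies (P1)–(P3) on $\mathcal U_M$. Its message sets are cubes, of dimension $2(r+1)$ times those of Theorem 1.*

The construction borrows the idea behind Whitney's function that is not constant on a connected critical set [17]. Sard's theorem excludes this phenomenon for $C^\infty$ functions. That leads to the next result, which is in the spirit of Dubey's generic inefficiency theorem [18].

**Theorem 5.** *Suppose that $\{1,j\}\in\mathcal C$ for all $j$. Consider any mechanism, balanced or not, with polyhedral message sets and a $C^\infty$ outcome function. For almost every $(q,z)\in(0,M)^{\mathcal L}\times X$, no economy with differentiable utilities and $\nabla U_1(z_1)=(q_l)_{l\in\mathcal L_1}$ has a $\mathcal C$-stationary profile with allocation $z$.*

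For such $(q,z)$ and small $\varepsilon>0$, take $U_i(x_i)=q\cdot x_i-\varepsilon|x_i-z_i|^2+\varepsilon|z_i|^2$. This economy lies in $\mathcal U_M$, and its only efficient allocation is $z$. Hence none of its efficient profiles is $\mathcal C$-stationary, however many agents there are.

**Theorem 6 (main theorem).** *For every integer $r\ge0$, the following are equivalent.*

- *(a) No two cartels cover $\mathcal A$. For $\mathcal C_k$, this means $n\ge2k+1$.*
- *(b) Some balanced $C^r$ mechanism with compact boxes as message sets satisfies (P1)–(P3) on $\mathcal U_M$.*
- *(c) Some continuous balanced mechanism with $\sigma$-compact metric message sets has an efficient $\mathcal C$-stationary profile in every $C^\infty$ strictly concave economy of $\mathcal U_M$.*
- *(d) For some $\rho>0$, some continuous balanced mechanism with compact metric message sets has, in every linear economy of $\mathcal U_M$, a $\mathcal C$-stationary profile that realizes at least the fraction $\rho$ of the gains from trade.*

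**Remark 1.** Continuity, balance of money and balance of goods are all needed for the threshold. If any one is dropped, (c) holds even when every set of agents is a cartel.

- *Without continuity.* Let everyone report a price vector. If the reports agree, allocate by (1) and charge net trades at that price. Otherwise keep the endowment. Start from a Walrasian profile. A proper subset of the agents can only trade at the given price, and the set of all agents cannot obtain more than $W^*$.
- *With money burning.* Allocate by (1) at the prices reported by agent 1. Let each agent also pay $\sum_lc_l(\max_jp_{j,l}-\min_jp_{j,l})$, which is burned. This covers any gain that a proper subset obtains by moving the price.
- *With goods withheld.* Let everyone propose an element of $X$, allocate the coordinatewise minimum, and charge nothing. A unanimous efficient proposal is stationary.

## V. Conclusion

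A continuous market without an auctioneer can make cartels behave as price takers exactly when no two of them cover all agents. In that case a median price and shared fines suffice. Otherwise, balance makes the game between two complementary cartels nearly zero-sum when their valuations are nearly equal, and the allocation cannot follow the difference between those valuations. It remains open whether the threshold can be attained by a mechanism in which the cartels' best responses converge, or in which all mixed equilibria are efficient.

## Appendix

### Proof of Lemma 1

Each set $R\setminus S$ is nonempty, and part 1 is immediate from (2).

In part 2, the term of (2) belonging to $S$ equals $q$. For any other cartel $S'$, the set $R\setminus S'$ meets $R\setminus S$, so its term is at most $q$.

For part 3, note that $\mu\ge\theta$ if and only if some $R\setminus S$ has all its reports at least $\theta$. Likewise, $\mu\le\theta$ if and only if every $R\setminus S$ has a report at most $\theta$. For $\theta$ equal to the old price, the move preserves both statements. ∎

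### Proof of Lemma 2

This is standard. Let $V(b)$ be the maximum of $W$ over those $x\in\prod_iX_i$ whose totals are $b=(b_l)$. The function $V$ is concave on $\prod_l[0,|\mathcal A_l|c_l]$. The capacity vector $\mathbf c=(c_l)$ is an interior point, so $V$ has a supergradient $q$ there.

Adding a small amount $\delta$ of a good cannot lower $V$, and removing it lowers $V$ by at most $M\delta$. Hence $q\in[0,M]^{\mathcal L}$. If $z$ is efficient, then for all $x\in\prod_iX_i$,

$$\sum_i[U_i(x_i)-q\cdot x_i]\le V(\mathbf c)-q\cdot\mathbf c=\sum_i[U_i(z_i)-q\cdot z_i].$$

So each $z_i$ maximizes its own summand. Conversely, adding the agents' optimality conditions shows that a Walrasian allocation maximizes $W$ over $X$. ∎

### Proof of Theorem 1

Balance follows from (1) and from summing (3). The projection (1) and the price (2) are Lipschitz, which gives the regularity claims.

Fix a good and a cartel $S$, and let $s=|S\cap R|$. If $s=0$, the cartel neither receives the good nor pays for it. Otherwise $1\le s\le\nu-1$. Writing $x_S$ and $e_S$ for sums over $S$, the cartel's tax for the good is

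$$\mu(x_S-e_S)+2cH_S,\qquad H_S=(\nu-s)\sum_{i\in S\cap R}\varphi_i-s\sum_{j\in R\setminus S}\varphi_j.\tag{4}$$

Here $|x_S-e_S|\le c$.

Suppose that $S$ changes only its claims. Let $D^+$ be the total increase, and $D^-$ the total decrease, among the numbers $g_i,h_i$ with $i\in S$. The price $\mu$ is unchanged, and $\hat p$ moves by at most $D^++D^-$. So the change in $H_S$ satisfies

$$\Delta H_S\le(\nu-s)\big[2\nu(D^+-D^-)+2s(D^++D^-)\big]\le2\nu^2D^+-2D^-.\tag{5}$$

**Property (P1).** Let $(z,t)$ be Walrasian with price $q$. Let all users claim their amounts in $z$, and let all committee members report $q$. All fines vanish, and the outcome is $(z,t)$.

Suppose that a cartel $S$ deviates. By Lemma 1, every good keeps its price. For a given good, put $G=\sum_{i\in S}(g_i+h_i)$. Each $j\in R\setminus S$ has $\varphi_j\le|\eta|\le G$, so

$$H_S\ge(\nu-s)(2\nu-s)G\ge0.$$

The cartel's payoff is therefore at most $\sum_{i\in S}[U_i(x_i)-q\cdot(x_i-e_i)]$. By Definition 1, this is at most its payoff at $(z,t)$.

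**Properties (P2) and (P3).** Fix a partition $\mathcal P\subseteq\mathcal C$ and a $\mathcal P$-stationary profile. All cartels below are blocks of $\mathcal P$. Steps 1 and 2 concern a single good.

*Step 1: all reports equal $\mu$, and $\hat p=\mu$.*

If $p_i<\min(\mu,\hat p)$, raising $p_i$ to this minimum leaves $\mu$ and $\hat p$ unchanged and lowers $\varphi_i$. By (4), this benefits the cartel of $i$. The same applies to a report above $\max(\mu,\hat p)$. So all reports lie between $\mu$ and $\hat p$.

Suppose that $\hat p>\mu$. Choose a cartel $S$ with a member who reports $\mu$. Let it raise those of its reports that equal $\mu$ by a small $\delta>0$. The new price is a report in $[\mu,\mu+\delta]$, so for small $\delta$ it is either $\mu$ or $\mu+\delta$. There are two cases.

- *The price stays at $\mu$, or $\hat p=M$.* Then the target does not move, and $H_S$ falls by at least $\delta$.
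- *The price rises and $\hat p<M$.* Then $\hat p=\mu+\eta$. Let $S$ instead raise all its reports by $\delta$, which is possible because they are at most $\hat p<M$. By part 1 of Lemma 1, the price rises by exactly $\delta$, and so does the target. The members' fines are unchanged. Every other fine rises by $\delta$, since no report exceeded $\hat p$. Thus $H_S$ falls by $s(\nu-s)\delta\ge\delta$.

In both cases the tax (4) falls by at least $2c\delta-c\delta>0$ and the allocation is unchanged. This is a contradiction. If $\hat p<\mu$, the same argument applies with reports lowered and with $0$ in place of $M$. Hence $\hat p=\mu$, and all reports equal this number.

*Step 2: all claims lie in $[0,c]$.*

Suppose first that $y_i>c$ and $y_j<0$ for some users $i,j$. Then $\lambda\ge y_i-c>0$, so raising $y_j$ to $0$ leaves the allocation unchanged. This move has $D^+=0<D^-$, and by (5) it benefits the cartel of $j$. So the two kinds of violation do not occur together.

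If a group raises all its claims by $\delta$, the number $\lambda$ in (1) rises by an amount in $[0,\delta]$. Hence no member's quantity falls. Similarly, if the group lowers all its claims by $\delta$, no member's quantity rises.

Suppose that some $y_i>c$. Then all claims are nonnegative and $\eta>0$, so $\hat p=\mu$ forces $\mu=M<\infty$. Let the cartel of $i$ lower all its claims by a small $\delta$. At price $M$, receiving less does not reduce utility net of the value of the trade. Moreover $D^-\ge(y_i-c)\delta$ and $D^+\le\nu\delta^2$. By (5) the move is profitable, a contradiction.

Suppose that some $y_i<0$. Then all claims are at most $c$ and $\eta<0$, so $\mu=0$. Let the cartel of $i$ raise all its claims by a small $\delta$. At price $0$, receiving more does no harm. Now $D^-\ge|y_i|\delta$ and $D^+\le\nu\delta^2$, which is again a contradiction.

*Step 3: every cartel acts as a price taker.*

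Let $q$ be the vector of market prices and $x$ the allocation. By Steps 1 and 2 all fines vanish, so $t_i=q\cdot(x_i-e_i)$. We claim that for every $S\in\mathcal P$ and $x'\in X$,

$$\sum_{i\in S}[U_i(x'_i)-q\cdot x'_i]\le\sum_{i\in S}[U_i(x_i)-q\cdot x_i].\tag{6}$$

For $0\le\alpha\le1/2$, put $x^\alpha=(1-\alpha)x+\alpha x'$. We show, good by good, that $S$ can obtain $(x_i^\alpha)_{i\in S}$ with claims within $2c\alpha$ of $[0,c]$. Such claims are admissible.

If $S$ contains all users of the good, it claims $x^\alpha$. Otherwise let $\bar y$ be the largest claim of a user outside $S$. The function

$$\theta\mapsto\sum_{j\in\mathcal A_l\setminus S}(y_j-\theta)_+$$

maps $(-\infty,\bar y]$ onto $[0,\infty)$ with slope at most $-1$. Its inverse $\Lambda$ is therefore 1-Lipschitz. By (1), the claims

$$y_i^\alpha=x_i^\alpha+\Lambda(c-x_S^\alpha),\qquad i\in S\cap\mathcal A_l,$$

yield the quantities $x_i^\alpha$. They satisfy $|y_i^\alpha-y_i^0|\le2c\alpha$.

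It remains to check that $y_i^0\in[0,c]$. With $\lambda$ the current value in (1), we have $y_i^0=x_i+\min(\lambda,\bar y)$. This is nonnegative, because $x_i+\lambda\ge y_i\ge0$ and $\bar y\ge0$. If $x_i>0$, it is at most $x_i+\lambda=y_i\le c$. If $x_i=0$, it is at most $\bar y\le c$.

Make these changes for all goods at once. Prices do not move, and by (5) the cartel's net fines rise by at most $O(\alpha^2)$. If (6) failed by a margin $\gamma>0$, concavity would give the cartel a gain of at least $\alpha\gamma-O(\alpha^2)$. This is positive for small $\alpha$, so (6) holds.

Summing (6) over $S\in\mathcal P$ gives $W(x')\le W(x)$. Taking $x'=e$ in (6) gives $u_S\ge\sum_{i\in S}U_i(e_i)$. This proves (P2).

Every good has at least two users, so every bundle in $X_i$ extends to an element of $X$. For the partition into singletons, (6) therefore says that the outcome is Walrasian. This proves (P3). ∎

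### A zero-sum lemma

The following is a form of the saddle-point envelope theorem of Milgrom and Segal [19]. We include the short proof. Payoff functions are extended to mixed strategies by expectation.

**Lemma 3.** *Let $A,B$ be nonempty compact metric spaces and let $\xi,\tau:A\times B\to\mathbb R$ be continuous. Let $w(v)$ be the value of the zero-sum game $\Phi_v=v\xi-\tau$, in which the first player maximizes. For almost every $v$, the derivative $w'(v)$ exists and every mixed saddle point $(\alpha,\beta)$ of $\Phi_v$ has $\xi(\alpha,\beta)=w'(v)$.*

*Proof.* The value and saddle points exist by the minimax theorem. The function $w$ is Lipschitz, hence differentiable almost everywhere. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be saddle points at $v$ and $v'$. Then $w(v')\le\Phi_{v'}(\alpha',\beta)$ and $w(v)\ge\Phi_v(\alpha',\beta)$, and the reverse inequalities hold at $(\alpha,\beta')$. Thus

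$$(v'-v)\,\xi(\alpha,\beta')\le w(v')-w(v)\le(v'-v)\,\xi(\alpha',\beta).\tag{7}$$

In the weak topology, the space of pairs of mixed strategies is compact and metrizable, and $\xi$ is continuous on it. For each set $O$ in a countable base, let $V_O$ be the set of $v$ for which $O$ contains a saddle point. Each $V_O$ has at most countably many isolated points.

Let $v$ be a point of differentiability of $w$ that is not an isolated point of any $V_O$. Almost every $v$ qualifies. Any saddle point $(\alpha,\beta)$ at $v$ is then a limit of saddle points at parameters $v_j\to v$ with $v_j\ne v$. Dividing (7) by $v_j-v$ and passing to the limit gives $w'(v)=\xi(\alpha,\beta)$. ∎

The next two proofs use the following notation. By connectedness, some good $l_0$ has users in both $S$ and $S'$. For $v\in(0,M)$, let $q(v)$ price $l_0$ at $v$ and every other good at $M/2$. Let $A$ and $B$ be the joint message sets of $S$ and $S'$. Let $\xi(a,b)$ be the total amount of $l_0$ given to $S$, and put

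$$\Phi_v(a,b)=\sum_{i\in S}\big[q(v)\cdot x_i(a,b)-t_i(a,b)\big]=v\,\xi(a,b)-\tau(a,b).$$

The function $\tau$ is continuous and does not depend on $v$. Because goods and money are both balanced, the corresponding sum over $S'$ equals $q(v)\cdot\mathbf c-\Phi_v$.

### Proof of Theorem 2

*Cells.* Write $A$ and $B$ as increasing unions of nonempty compact sets $A_j$ and $B_j$. By uniform continuity, $A_j\times B_j$ is a finite union of products of nonempty compact sets, on each of which every coordinate of the allocation varies by at most $1/j$. Call these products the *cells of level $j$*.

*Choice of price and allocation.* There are countably many cells. So we can choose $v\in(0,M)$ such that the conclusion of Lemma 3 holds for the game restricted to each cell. The saddle points of all these restricted games then produce only countably many values of $\xi$.

Choose $\zeta\in(0,c_{l_0})$ different from all these values. Choose $z\in X$ with positive coordinates that gives $S$ the total amount $\zeta$ of good $l_0$.

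*A profitable deviation at each scale.* On a cell $A'\times B'$, the function

$$\Gamma(a,b)=\max_{a'\in A'}\Phi_v(a',b)-\min_{b'\in B'}\Phi_v(a,b')$$

is continuous and nonnegative, and it vanishes only at saddle points of the cell. It is therefore positive on the compact set of profiles in the cell with allocation $z$. Since each level has finitely many cells, there is $\gamma_j>0$ with $\Gamma\ge2\gamma_j$ on all these sets of level $j$. We may take $(\gamma_j)$ decreasing.

Consequently, at any profile in $A_j\times B_j$ with allocation $z$, one of the two cartels can raise its sum of $q(v)\cdot x_i-t_i$ by at least $\gamma_j$. It can do so while keeping every coordinate of the allocation within $1/j$ of $z$.

*Choice of utilities.* Let $N=\sum_i|\mathcal L_i|$. We need an even, strictly convex, $C^\infty$ function $\phi$ with $\phi(0)=0$ such that

$$N\phi(1/j)<\gamma_j\ \text{ for all }j,\qquad|\phi'|<\min(v,M-v)\ \text{ on }\big[-\max_lc_l,\ \max_lc_l\big].$$

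To construct it, take even smooth functions $\psi_j:\mathbb R\to[0,1]$ that vanish exactly on $[-1/j,1/j]$. Choose $0<\varepsilon_j<2^{-j}\gamma_j/N$ so small that $\psi=\sum_j\varepsilon_j\psi_j$ converges locally uniformly with all derivatives. Then $\psi>0$ away from $0$, and $\psi<\gamma_j/N$ on $[-1/j,1/j]$. Integrate $\psi$ twice from $0$ and multiply by a small positive constant.

Now set

$$U_i(x_i)=q(v)\cdot x_i-\sum_{l\in\mathcal L_i}\big[\phi(x_{i,l}-z_{i,l})-\phi(z_{i,l})\big].$$

These utilities have the stated properties. The linear terms have a constant sum on $X$, so $z$ is the only efficient allocation. Any profile with allocation $z$ lies in some $A_j\times B_j$. There the deviation found above raises a cartel's true payoff by at least $\gamma_j-N\phi(1/j)>0$. ∎

### Proof of Theorem 3

Choose $v\in(0,M)$ for which the conclusion of Lemma 3 holds on $A\times B$. Let $\zeta_0\in(0,c_{l_0})$ be the total endowment of $l_0$ held by $S$.

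Consider the linear economy in which everyone values the goods at $q(v)$, except that the users of $l_0$ in $S$ value it at $v+\varepsilon$. Take $\varepsilon>0$ if $w'(v)\le\zeta_0$, and $\varepsilon<0$ otherwise. For small $|\varepsilon|$ this economy lies in $\mathcal U_M$, and

$$W(x)-W(e)=\varepsilon(\xi-\zeta_0),\qquad W^*-W(e)\ge|\varepsilon|\min(\zeta_0,c_{l_0}-\zeta_0)>0.$$

Up to constants, the payoffs of the two cartels are $\Phi_v+\varepsilon\xi$ and $-\Phi_v$. As $\varepsilon\to0$, every weak limit point of mixed equilibria is a saddle point of $\Phi_v$. By compactness and Lemma 3, $\mathbb E\,\xi\to w'(v)$ uniformly over mixed equilibria.

The choice of sign gives $\varepsilon(w'(v)-\zeta_0)\le0$. Hence, uniformly over mixed equilibria,

$$\frac{\mathbb E\,W(x)-W(e)}{W^*-W(e)}\le\frac{|\mathbb E\,\xi-w'(v)|}{\min(\zeta_0,c_{l_0}-\zeta_0)}\longrightarrow0.\qquad∎$$

### Proof of Theorem 4

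We use two facts about a nonempty compact set $K$ in a Euclidean space [20, Ch. VI, §2].

- *Whitney extension with zero derivatives.* Suppose that a vector-valued $F$ satisfies $|F(\sigma)-F(\sigma')|\le C|\sigma-\sigma'|^{r+1}$ on $K$. On any cube containing $K$ it has a $C^r$ extension $\tilde F$, with $|\tilde F(\sigma)-F(\sigma')|\le C'|\sigma-\sigma'|^{r+1}$ for all $\sigma'\in K$. Off $K$, the extension averages values of $F$ by a partition of unity, so its values lie in the convex hull of $F(K)$.
- *Regularized distance.* There is a function comparable to $d=\operatorname{dist}(\cdot,K)$ that is smooth off $K$ and whose derivatives of order $j$ are $O(d^{1-j})$. Its $(r+1)$st power is therefore $C^r$ and comparable to $d^{r+1}$.

*Encoding.* Let $f$ be the Lipschitz outcome function of Theorem 1, with every message coordinate rescaled to $[0,1]$. Let $E$ be the middle-thirds Cantor set. Map $E^{2(r+1)}$ onto $[0,1]$ by interleaving the ternary digits of the coordinates, halving them, and reading the result in binary.

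Two points at sup-distance less than $3^{-j}$ share their first $j$ digits in every coordinate. Their images thus differ by at most $4^{-j(r+1)}$. So this map is Hölder of exponent $r+1$.

Encode every message coordinate in this way. Agent $i$ then has a cube of messages containing a compact set $K_i$ of *codes*. Let $K=\prod_iK_i$, and let $\pi$ be the decoding map from $K$ onto the original profiles. The first fact applies to $F=f\circ\pi$. Balanced outcomes form a convex set, so the extension $\tilde F$ is balanced.

*A charge for leaving the codes.* For a profile $\sigma$, let $\hat\sigma_i$ be a code nearest to $\sigma_i$, and put $d_i=|\sigma_i-\hat\sigma_i|$. Payoffs are Lipschitz in the outcome, uniformly on $\mathcal U_M$. So there is a constant $C_1>0$, independent of the economy, such that the payoff $\tilde u_S$ of any cartel under $\tilde F$ satisfies

$$|\tilde u_S(\sigma)-u_S(\pi\hat\sigma)|\le C_1\max_id_i^{\,r+1}.\tag{8}$$

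By the second fact, there are $C^r$ functions $b_i(\sigma_i)\ge3C_1d_i^{r+1}$ that vanish on $K_i$. The new mechanism is $\tilde F$, with $\sum_{j\in\mathcal A}(b_i-b_j)$ added to the tax of $i$. It is balanced and $C^r$. The part of the added tax that a cartel $S$ controls is $(n-|S|)\sum_{i\in S}b_i$, and $n-|S|\ge1$ by (Q).

*Property (P1).* Encode a $\mathcal C$-stationary profile of $f$. Suppose that a cartel deviates to messages whose largest distance from the codes is $d$. By (8), it obtains at most the payoff of a deviation under $f$, plus $C_1d^{r+1}$, minus $3C_1d^{r+1}$. So it does not gain.

*Properties (P2) and (P3).* Let $\sigma$ be $\mathcal P$-stationary, and suppose that $d=\max_id_i>0$. Let an agent $i$ attaining the maximum switch to $\hat\sigma_i$. Applying (8) before and after the switch shows that its cartel loses at most $2C_1d^{r+1}$ under $\tilde F$. The cartel saves at least $3C_1d^{r+1}$ in added tax, a contradiction.

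Hence $\sigma\in K$. Every deviation under $f$ can be encoded, so $\pi\sigma$ is $\mathcal P$-stationary for $f$ and has the same outcome. Theorem 1 now applies. ∎

### Proof of Theorem 5

A polyhedron is a finite union of relatively open faces. It therefore suffices to consider profiles in one product $Y$ of such faces. We may also assume that $z$ has positive coordinates, so that each $z_i$ is interior to $X_i$.

Let $m\in Y$ be $\mathcal C$-stationary with allocation $z$, and let $\theta=\nabla U_1(z_1)$. The derivative of $u_{\{1\}}$ along the face of agent 1 vanishes. For $j\ne1$, the derivatives of both $u_{\{j\}}$ and $u_{\{1\}}+u_{\{j\}}$ along the face of $j$ vanish. So $m$ is a critical point of $u_{\{1\}}$ on all of $Y$. Equivalently, $(m,\theta)$ belongs to the zero set $Z$ of the smooth one-form

$$\omega=dt_1-\sum_{l\in\mathcal L_1}\theta_l\,dx_{1,l}\qquad\text{on }Y\times\mathbb R^{\mathcal L_1}.$$

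The set $Z$ does not depend on the economy. Put $\Psi(m,\theta)=(\theta,x_1(m))$. We show that $\Psi(Z)$ is a null set.

For $a\in Z$, let $d(a)$ be the least dimension of a smooth submanifold that contains $Z\cap O$ for some open neighborhood $O$ of $a$. Fix $d$ and let $Z_d=\{a\in Z:d(a)=d\}$. By the Lindelöf property, $Z_d$ is covered by countably many open sets $O$, each with a $d$-dimensional submanifold $\Sigma\supseteq Z\cap O$.

Take $a\in Z_d\cap O$. Any smooth function that vanishes on $Z$ near $a$ has zero derivative along $\Sigma$ at $a$. Otherwise its zero set in $\Sigma$ would be, near $a$, a submanifold of smaller dimension containing $Z$. Applying this to the coefficients of $\omega$ shows that

$$d\omega=-\sum_{l\in\mathcal L_1}d\theta_l\wedge dx_{1,l}$$

vanishes on the tangent space $T_a\Sigma$.

This two-form is the pullback by $\Psi$ of a nowhere vanishing form. So the derivative of $\Psi|_\Sigma$ at $a$ is not surjective. By Sard's theorem, the critical values of a $C^\infty$ map form a null set. Hence each $\Psi(Z_d\cap O)$ is null, and so is $\Psi(Z)$.

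Finally, every good has at least two users, so $(q,z)\mapsto\big((q_l)_{l\in\mathcal L_1},z_1\big)$ is a surjective affine map on the affine hull of $\mathbb R^{\mathcal L}\times X$. The preimage of $\Psi(Z)$ under this map is therefore null. ∎

### Proof of Theorem 6

Theorems 1 and 4 show that (a) implies (b). By Lemma 2 and (P1), statement (b) implies (c), and it implies (d) with $\rho=1$.

If (a) fails, closure under subsets gives a partition of $\mathcal A$ into two nonempty cartels $S,S'$. Every $\mathcal C$-stationary profile is $\{S,S'\}$-stationary. Theorem 2 then excludes (c), and Theorem 3 excludes (d). ∎
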